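\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^\star}
\newcommand{\us}{u^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dens}{dens}

\title{\bf Size and shape of the smallest dataset for best-case cost bounds\\
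in regular optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khattabi, Tacchi-B\'enard and Olaru bound from below the optimal cost of an
input-affine system with an unknown input matrix, using noise-free samples and
a Lipschitz bound. This paper asks which dataset is the smallest one that
brings their bound within $\eps$ of the true cost. We answer in state dimension
$n\ge2$ for regular problems: the input matrix is $C^2$, the Lipschitz bound is
strict, the running cost is strongly convex in the input, and the optimal
trajectory is a unique nondegenerate embedded arc with no active constraint and
a controllable linearization. The smallest dataset has
$(C_\star+o(1))\,\eps^{-(n+1)/2}$ samples, whereas covering the state space at
resolution $\eps$ takes order $\eps^{-n}$. The constant $C_\star$ is given by a
concave problem built from the second variation of the cost. When $C_\star>0$,
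all asymptotically smallest datasets have the same limit shape, a tube of width
$\sqrt\eps$ with Student cross-sections. On a box, two batches of experiments
attain $C_\star$ without knowledge of the input matrix. A planar example is
solved in closed form.
\end{abstract}

\section{Introduction}

We study where to measure an input-affine system whose input matrix is known
only to be Lipschitz continuous, when the aim is to certify a lower bound on its
optimal cost. The question lies between set-membership estimation, certified
global optimization and optimal quantization.

The certificate is that of~\cite{KTO}. The samples define an envelope of
possible input matrices, and the linear program (LP) of~\cite{Vinter,LHPT} is
solved for the most favorable matrices in that envelope. The bound converges to
the true cost when the samples fill the state space with exciting
inputs~\cite[Theorem~1]{KTO}. With $N$ samples in dimension $n$, that estimate
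gives at best a gap of order $N^{-1/n}$. The experiments of~\cite{KTO} indicate
that samples near the optimal trajectory are more useful than others. However,
samples taken only \emph{on} that trajectory may leave a fixed gap, however many
there are (Section~\ref{sec:app}). It is thus natural to ask what the best
dataset is.

The closest known results concern static problems. Certifying the maximum of a
Lipschitz function $F$ within $\eps$ takes a number of evaluations of order
$\int(\max F-F+\eps)^{-n}$. This was shown in~\cite{BCG} up to a logarithm,
which was removed in~\cite{Zhao}. For noise-free data, these bounds match up to
dimension-dependent factors. If $F$ has a nondegenerate curve of maximizers, the
integral is of order $\eps^{-(n+1)/2}$, which suggests our exponent. In control,
task-oriented experiment design has been analyzed for parametric stochastic
models~\cite{WSJ}, and set-membership design aims at a small model
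error~\cite{KN}. Finally, Zador's theorem gives the exact asymptotic mean
distance from a \emph{fixed} distribution to the best $N$ points~\cite{Zador,GL}.
We borrow its localization argument, in the variational form of~\cite{BJR}. In
our problem, the distribution is replaced by a controlled trajectory that is
chosen after the points and seeks the holes between them.

For regular problems (Assumptions~\ref{as:model}--\ref{as:second}), we prove that
the least number of samples giving a gap of at most $\eps$ is
$(C_\star+o(1))\eps^{-(n+1)/2}$, and we identify $C_\star$. When $C_\star>0$, the
best gap with $N$ samples is therefore asymptotic to $(C_\star/N)^{2/(n+1)}$. In
that case we also determine the limit distribution of the samples, and show that
no other certificate based on the samples and the Lipschitz bound has a better
exponent. When the state set is a box, two batches of experiments attain the
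constant. All results concern the number of samples, not the computing time or
the degree of a Sum-of-Squares relaxation.

Section~\ref{sec:setting} states the problem and Section~\ref{sec:local} develops
the local tools. Section~\ref{sec:main} proves the main theorem.
Section~\ref{sec:ext} treats the choice of data without a model, as well as other
certificates. Section~\ref{sec:app} solves an example.

\medskip
\noindent{\bf Notation:} $\|\cdot\|$ denotes the Euclidean norm and the induced
operator norms, and $\|\cdot\|_r$ the norm of $L^r(0,T)$. We write $|\cdot|$ for
cardinality or Lebesgue measure, and $\langle\cdot\rangle$ for the mean of a
periodic function. An $L$-net is a set within distance $L$ of every point. The
positive constants $c,C$ may change from line to line and never depend on $\eps$.

\section{Data-driven cost bounds}\label{sec:setting}

Let $n\ge 2$ and consider the problem
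\begin{equation}\label{eq:ocp}
\begin{gathered}
V^\star\triangleq\inf\ J(x,u),\qquad
J(x,u)\triangleq\int_0^T\ell(x(t),u(t))\,dt+h(x(T)),\\
\dot x=f(x)+G(x)u,\quad x(0)=x_0,\quad x(t)\in\cX,\quad u(t)\in\cU,\quad x(T)\in\cX_T.
\end{gathered}
\end{equation}
Here $f,\ell,h$ are known polynomials, $\cX_T\subset\cX\subset\R^n$ are compact,
and $\cU\subset\R^m$ is a compact convex polytope. The matrix $G$ is unknown, and
a bound $K$ on its Lipschitz constant is given.

\begin{assumption}\label{as:model}
$G$ is $C^2$ near $\cX$ and $K_0$-Lipschitz on $\cX$, with $K_0<K$. Moreover,
$\nabla_u^2\ell\succeq2c_0I$ on $\cX\times\cU$ for some $c_0>0$.
\end{assumption}

\begin{assumption}\label{as:traj}
Problem~\eqref{eq:ocp} has a unique solution $(\xs,\us)$, and $\us$ is
continuous. The points $\xs(t)$, $\us(t)$ and $\xs(T)$ are interior to $\cX$,
$\cU$ and $\cX_T$. The curve $\xs$ is injective and $\dot x^\star$ never vanishes.
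\end{assumption}

Let $H(t,x,u)\triangleq\ell(x,u)+p(t)^\top(f(x)+G(x)u)$, where the costate $p$
solves $\dot p=-\nabla_xH(t,\xs,\us)$, $p(T)=\nabla h(\xs(T))$. No constraint is
active, so $\nabla_uH(t,\xs,\us)=0$. Applying the implicit function theorem twice
to this identity gives $\us\in C^2$ and $\xs\in C^3$. For $v\in L^2(0,T;\R^m)$, let
\begin{equation}\label{eq:lin}
\dot\xi_v=A(t)\xi_v+G(\xs(t))v,\qquad \xi_v(0)=0,\qquad
A(t)\triangleq\partial_x(f+G\us(t))(\xs(t)),
\end{equation}
and let $\Phi$ be the transition matrix of $A$. The second variation is
\[
Q(v)\triangleq\frac12\int_0^T\nabla^2_{(x,u)}H(t,\xs,\us)[(\xi_v,v)]^2\,dt
+\frac12\nabla^2h(\xs(T))[\xi_v(T)]^2 .
\]

\begin{assumption}\label{as:second}
$Q(v)\ge c\|v\|_2^2$ for some $c>0$, and~\eqref{eq:lin} is controllable on every
subinterval of $[0,T]$ of positive length.
\end{assumption}

A \emph{dataset} $\cD$ is a finite set of pairs
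$(x_i,u_i)\in\cX\times(\cU\setminus\{0\})$ at which $G(x_i)u_i$ is measured
exactly. The envelope of~\cite{KTO} at $x$ is $G(x)+\cE_\cD(x)$, where
\[
\cE_\cD(x)\triangleq\big\{E\in\R^{n\times m}\ \big|\
\|(G(x)+E-G(x_i))u_i\|\le K\|x-x_i\|\|u_i\|\ \ \forall i\big\}.
\]
The envelope depends on $G$ only through the measurements. The best-case bound is
\begin{equation}\label{eq:lp}
\begin{gathered}
w_\infty^\star(\cD)\triangleq\sup_{w\in\R[t,x]}w(0,x_0)\quad\text{s.t.}\quad
w(T,\cdot)\le h\ \text{ on }\cX_T,\\
\partial_tw+\partial_xw\,\big(f+(G+E)u\big)+\ell\ge0\qquad
\forall t\in[0,T],\ x\in\cX,\ E\in\cE_\cD(x),\ u\in\cU.
\end{gathered}
\end{equation}
It is nondecreasing in $\cD$. Our object is
\[
N(\eps)\triangleq\min\big\{|\cD|\ \big|\ V^\star-w^\star_\infty(\cD)\le\eps\big\}.
\]

Fix a basis of $\R^m$ contained in $\cU$. A point sampled with all $m$ basis
inputs is called a \emph{full site}. For $\alpha,\delta\ge0$, the inflated set
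$\cE^{\alpha,\delta}_\cD(x)$ is obtained by replacing $K$ with $K+\alpha$ in
$\cE_\cD(x)$, and then adding the ball $\{\|E'\|\le\delta\}$. Let
$w^{\alpha,\delta}(\cD)$ be the corresponding value of~\eqref{eq:lp}.

\begin{definition}
A \emph{relaxed trajectory} is an absolutely continuous curve $x$ in $\cX$ from
$x_0$ to $\cX_T$, with a measurable family of probability measures $\pi_t$ on
$\cE^{\alpha,\delta}_\cD(x(t))\times\cU$, such that
$\dot x=f(x)+\int(G(x)+E)u\,d\pi_t$. Its cost is
$\int_0^T\!\int\ell\,d\pi_t\,dt+h(x(T))$.
\end{definition}

\begin{lemma}\label{lem:dual}
If $\cD$ has a full site, then $w^{\alpha,\delta}(\cD)$ is the least cost of a
relaxed trajectory. In particular, $w^{\alpha,\delta}(\cD)\le V^\star$.
\end{lemma}
\begin{proof}
This is classical~\cite{Vinter}. Integrating the constraint of~\eqref{eq:lp}
bounds every cost from below. Conversely, the graph of the envelope is compact
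and~\eqref{eq:lp} is strictly feasible. As in~\cite[Proposition~2]{KTO}, its value
is therefore the cost of an occupation measure satisfying the Liouville equation.
The state marginals of this measure solve the continuity equation for the bounded
velocity $\E[f+(G+E)u\mid t,x]$. By the superposition
principle~\cite[Theorem~8.2.1]{AGS}, they are the marginals of a probability
measure on integral curves of this velocity. With $\pi_t$ the conditional law of
$(E,u)$ given $(t,x(t))$, almost all these curves are relaxed trajectories. Their
mean cost is $w^{\alpha,\delta}(\cD)$.
\end{proof}

\section{Local analysis of the bound}\label{sec:local}

\subsection{Periodic patterns}

\begin{lemma}\label{lem:shrink}
Consider constraints $\|(E-\Delta_i)u_i\|\le Kr_i\|u_i\|$ on a matrix $E$, where
$\|\Delta_i\|\le K_0r_i$.
\begin{enumerate}[i.]
\item If every basis input occurs with $r_i\le L$, then all solutions satisfy
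$\|E\|\le CL$, and the constraints with $r_i>CL$ are redundant. Here $C$ depends
only on $K,K_0$ and the basis.
\item Let $\alpha\ge0$, $\eta\in[0,1]$, and suppose that
$\|(E-\Delta_i)u_i\|\le(K+\alpha)r_i\|u_i\|$ and
\[
\|\Delta_i'-\Delta_i\|+K|r_i'-r_i|+\alpha r_i\le\eta(K-K_0)r_i .
\]
Then $\|((1-\eta)E-\Delta_i')u_i\|\le Kr_i'\|u_i\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The basis inputs satisfy $\|Eu_i\|\le2KL\|u_i\|$, which bounds $E$. Constraint $i$
holds whenever $\|E\|\le(K-K_0)r_i$. This proves (i). For (ii), apply the triangle
inequality to
$(1-\eta)E-\Delta_i'=(1-\eta)(E-\Delta_i)-\eta\Delta_i+(\Delta_i-\Delta_i')$.
\end{proof}

\begin{definition}
A \emph{pattern} is a set $Z\subset\R^n\times(\cU\setminus\{0\})$ that is invariant
under a lattice of translations of $\R^n$, has finitely many pairs per cell, and
has a full site. Its number of pairs per unit volume is $\dens Z$. Set
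\begin{gather*}
\psi_t(z;Z)\triangleq\max\big\{-p(t)^\top E\us(t)\ \big|\
\|(E-DG(\xs(t))[z'-z])u'\|\le K\|z'-z\|\|u'\|\ \ \forall(z',u')\in Z\big\},\\
q(t)\triangleq\inf_Z\ (\dens Z)^{1/n}\,\langle\psi_t(\cdot;Z)\rangle .
\end{gather*}
\end{definition}

Thus $\psi_t$ is the rate at which a trajectory can lower its cost by exploiting
the uncertainty. Dilating $z$ and the locations in $Z$ by the same factor
multiplies $\psi_t$ by that factor. Let $\zeta_n>0$ be the infimum of
$(\text{density})^{1/n}\times(\text{mean distance to the set})$ over periodic point
sets. This is Zador's constant of order one~\cite{GL}. In the plane the hexagonal
lattice is optimal~\cite{FT}, so that
$\zeta_2=(\frac13+\frac{\ln3}4)(\frac{2}{3\sqrt3})^{1/2}\approx0.3772$.

\begin{lemma}\label{lem:q}
For each pattern, $\psi_t(z;Z)$ is continuous in $(t,z)$. The function $q$ is
continuous and, with $k(t)\triangleq\|DG(\xs(t))\|\le K_0$,
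\begin{equation}\label{eq:qbounds}
(K-k(t))\,\zeta_n\|p(t)\|\|\us(t)\|\le q(t)\le(K+k(t))\,\zeta_n\|p(t)\|\|\us(t)\|.
\end{equation}
\end{lemma}
\begin{proof}
The feasible sets are uniformly bounded and have a closed graph, so $\psi$ is
upper semicontinuous. If $E$ is feasible at $(t,z)$ and $\eta\in(0,1)$, then
$(1-\eta)E$ is feasible at all nearby points. This follows from
Lemma~\ref{lem:shrink}(ii) for the constraints with $z'\neq z$, and from $Eu'=0$
for those with $z'=z$. Hence $\psi$ is continuous.

Let $q_L(t)$ be the infimum of $\langle\psi_t\rangle$ over patterns of density at
most $1$ whose full sites form an $L$-net. By Lemma~\ref{lem:shrink}, these means
are equicontinuous in $t$, so $q_L$ is continuous. Given a pattern of density $1$,
add an $L/2$-net of full sites of density at most $CL^{-n}$, periodic under a
sublattice, and dilate back to density $1$. For large $L$ this gives
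$q\le q_L\le(1+CL^{-n})^{1/n}q$. Hence $q$ is continuous.

Every $E$ with $\|E\|\le(K-k(t))\dist(z,Z)$ is feasible, which gives the lower
bound. For the upper bound we may assume $\us(t)\ne0$. Attach the input $\us(t)$ to
each point of a periodic set, and add full sites of arbitrarily small density. Then
$\|E\us(t)\|$ is at most $(K+k(t))\|\us(t)\|$ times the distance to that set.
\end{proof}

\subsection{Trajectories near the optimum}

Let $x$ be a curve in $\cX$ with $\dot x=f(x)+G(x)u+e$, $x(0)=x_0$ and
$u(t)\in\cU$. Write $\tilde x=x-\xs$ and $\tilde u=u-\us$. Gr\"onwall's lemma gives
$\|\tilde x\|_\infty\le C(\|\tilde u\|_2+\|e\|_1)$. Define $\cR$ by
\begin{equation}\label{eq:expand}
J(x,u)-V^\star=\int_0^Tp^\top e\,dt+\cR .
\end{equation}

\begin{lemma}\label{lem:expand}
\begin{enumerate}[i.]
\item Along a sequence of such curves, suppose that $r\to0$, $\|e\|_1=o(r)$ and
$\tilde u/r\to v$ weakly in $L^2$. Then $\tilde x/r\to\xi_v$ uniformly, and
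$\liminf\cR/r^2\ge Q(v)$. If $\tilde u=rv$ with $v$ bounded, then $\cR/r^2\to Q(v)$.
\item If $\|\tilde u\|_2+\|e\|_1$ is small enough, then
$c\|\tilde u\|_2^2-C\|e\|_1^2\le\cR\le C(\|\tilde u\|_2^2+\|e\|_1^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Integrating $p^\top\dot{\tilde x}$ by parts gives
\begin{align*}
\cR={}&\int_0^T\big(H(t,\xs,u)-H(t,\xs,\us)\big)dt
+\int_0^T\big(\nabla_xH(t,\xs,u)-\nabla_xH(t,\xs,\us)\big)^\top\tilde x\,dt\\
&+\int_0^T\big(H(t,x,u)-H(t,\xs,u)-\nabla_xH(t,\xs,u)^\top\tilde x\big)dt
+\big(h(x)-h(\xs)-\nabla h(\xs)^\top\tilde x\big)\big|_{t=T}.
\end{align*}
In particular, $|\cR|\le C(\|\tilde u\|_2^2+\|e\|_1^2)$ near the optimum.

(i) We have $\dot{\tilde x}=A\tilde x+G(\xs)\tilde u+o(r)$ in $L^1$, and
$v\mapsto\xi_v$ is compact from $L^2$ to $C^0$. Hence $\tilde x/r\to\xi_v$. By
Taylor's formula, the last three terms of $\cR/r^2$ converge to the corresponding
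terms of $Q(v)$. The first integrand is at least $c_0\|\tilde u\|^2$. On
$\{\|\tilde u\|\le\sqrt r\}$ it equals
$(\frac12+o(1))\nabla_u^2H(t,\xs,\us)[\tilde u]^2$. The complement of this set has
measure $O(r)$, so the restriction of $\tilde u/r$ to it still converges weakly to
$v$. Weak lower semicontinuity gives the inequality. If $\tilde u=rv$ with $v$
bounded, the complement is eventually empty, which gives the limit.

(ii) If the lower bound fails, there is a sequence with
$\|\tilde u\|_2+\|e\|_1\to0$ and $\cR<\|\tilde u\|_2^2/j-j\|e\|_1^2$, $j\to\infty$.
The bound on $|\cR|$ gives $\|e\|_1=o(r)$ with $r=\|\tilde u\|_2$. By (i), a weak
limit point $v$ of $\tilde u/r$ has $Q(v)\le0$, so $v=0$. Along that subsequence
the last three terms are $o(r^2)$ and the first is at least $c_0r^2$, a
contradiction.
\end{proof}

\subsection{Tube coordinates}

Let $P(t)\in\R^{(n-1)\times n}$ be $C^2$, with orthonormal rows orthogonal to
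$\dot x^\star(t)$. Extend $\xs$ and $P$ slightly beyond $[0,T]$, and set
\[
y_v(t)\triangleq P(t)\xi_v(t),\qquad
X_\eps(t,y)\triangleq\xs(t)+\sqrt\eps\,P(t)^\top y .
\]
By Assumption~\ref{as:traj}, $X_\eps$ parametrizes a fixed tubular neighborhood of
the curve, with a $C^2$ inverse $Y_\eps$. Locally uniformly as $\eps\to0$,
\begin{equation}\label{eq:tube}
|\det DX_\eps|=\eps^{\frac{n-1}2}\big(\|\dot x^\star(t)\|+o(1)\big),\qquad
Y_\eps(\xs(t)+\sqrt\eps\,\xi)\to(t,P(t)\xi)\ \text{ in }C^1 .
\end{equation}
The rescaled counting measure of a dataset is
$\lambda_\eps(\cD)\triangleq\eps^{(n+1)/2}\sum_i\delta_{Y_\eps(x_i)}$, where the sum
is over the samples in that neighborhood.

The next lemma is a layered covering of the kind used in~\cite{BCG}. It provides
excitation everywhere at a small price.

\begin{lemma}\label{lem:net}
For $0<b\le1$ and $\eps\le b^2$, there is a dataset $\cF_{\eps,b}$ such that every
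$x\in\cX$ is within $\eps/b+b\dist(x,\xs([0,T]))^2$ of a full site, and
$|\cF_{\eps,b}|\le Cb\,\eps^{-(n+1)/2}$ with $C$ independent of $b$.
\end{lemma}
\begin{proof}
Let $r_j=2^j\sqrt\eps/b$. Split $\cX$ into the layers where the distance to the
curve lies in $[0,r_0]$ or in $(r_{j-1},r_j]$, $j\ge1$. In layer $j$, place full
sites on a maximal $br_j^2/4$-separated set. The covering property follows. Nonempty
layers have $r_j\le C$, so a volume comparison bounds the number of sites in layer
$j$ by $Cr_j^{n-1}(br_j^2)^{-n}=Cb\,2^{-j(n+1)}\eps^{-(n+1)/2}$.
\end{proof}

We also use the following standard fact.

\begin{lemma}\label{lem:tv}
Suppose that $\Psi_\eps\to\Psi$ in $C^1$ on compact subsets of an open set, and
that $\Psi$ is a submersion. Then the images under $\Psi_\eps$ of a finite
absolutely continuous measure converge in total variation to its image under
$\Psi$, which is absolutely continuous.
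\end{lemma}
\begin{proof}
By approximation and a partition of unity, we may assume that the density is
continuous and supported in a small ball. Append linear coordinates that make
$\Psi$, and hence $\Psi_\eps$ for small $\eps$, a diffeomorphism near that ball. The
change of variables formula gives $L^1$ convergence of the image densities. It
remains to take marginals.
\end{proof}

\section{Smallest datasets}\label{sec:main}

\begin{definition}\label{def:const}
Let $\cS$ be the closed convex hull, in the uniform norm, of the matrix functions
$y_vy_v^\top$ with $Q(v)\le n-1$. Set
\begin{gather*}
\omega(t)\triangleq\|\dot x^\star(t)\|\,q(t)^n,\qquad
\beta_n\triangleq\int_{\R^{n-1}}\frac{dy}{(1+\|y\|^2)^n}
=\frac{\pi^{\frac{n-1}2}\,\Gamma(\frac{n+1}2)}{(n-1)!},\\
\Lambda\triangleq\max_{S\in\cS}\int_0^T\big(\omega(t)\sqrt{\det S(t)}\big)^{\frac1{n+1}}dt,
\qquad C_\star\triangleq\beta_n\Lambda^{n+1}.
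\end{gather*}
\end{definition}

The set $\cS$ is compact by Assumption~\ref{as:second} and the Arzel\`a--Ascoli
theorem, and the functional is continuous and concave. Below, $\iint$ denotes the
integral in $(t,y)$ over $(0,T)\times\R^{n-1}$.

\subsection{A sufficient dataset}

We first choose a rate of gain $\phi$ that a trajectory may be allowed at each point
of the tube, because reaching that point costs nearly as much as it earns.

\begin{lemma}\label{lem:profile}
For every $C'>C_\star$ there is a continuous $\phi>0$ on $[0,T]\times\R^{n-1}$ such that
\[
\iint\omega\,\phi^{-n}<C',\qquad
\sup_v\Big(\int_0^T\phi(t,y_v(t))\,dt-Q(v)\Big)<1 .
\]
\end{lemma}
\begin{proof}
Take $\Lambda<\Lambda_1<\Lambda_2$ with $\beta_n\Lambda_2^{n+1}<C'$, and let
$\Theta=\Lambda_2^{2(n+1)/(n+3)}$. For a continuous positive definite matrix
function $M$, put $\chi_M=(\omega^2/\det M)^{1/(n+3)}$. The set
$\cM=\{M\mid\int_0^T\chi_M\le\Theta\}$ is convex.

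Given $S\in\cS$, let $g=((\omega+\eta)\sqrt{\det(S+\eta I)})^{1/(n+1)}$, with
$\eta>0$ so small that $\int_0^Tg\le\Lambda_1$. The matrix
$M=(g/\Lambda_2)(S+\eta I)^{-1}$ satisfies $\chi_M\le\Lambda_2^{(n-1)/(n+3)}g$, so
$M\in\cM$. It also satisfies $\int_0^T\tr(MS)\le(n-1)\Lambda_1/\Lambda_2$. The
pairing is bilinear and continuous and $\cS$ is compact, so the minimax
theorem~\cite{Sion} yields a single $M\in\cM$ with $\int_0^T\tr(MS)\le n-1$ on all
of $\cS$. By homogeneity, $\int_0^Ty_v^\top My_v\le Q(v)$ for all $v$.

For a new $\eta>0$, set $a=(\chi_M+\eta)/(\Theta+2\eta T)$ and
$\phi=a(t)+y^\top M(t)y$. The supremum in the statement is $\int_0^Ta<1$, and
\[
\iint\omega\phi^{-n}=\beta_n\int_0^T\chi_M^{\frac{n+3}2}a^{-\frac{n+1}2}dt
\le\beta_n(\Theta+2\eta T)^{\frac{n+3}2}.
\]
This is less than $C'$ for small $\eta$.
\end{proof}

\begin{proposition}\label{prop:upper}
Under Assumptions~\ref{as:model}--\ref{as:second}, let $C'>C_\star$. There are
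datasets $\cD_\eps$ with $\limsup\eps^{(n+1)/2}|\cD_\eps|<C'$ such that, for any
$\alpha=o(1)$ and $\delta=o(\eps)$, one has
$w^{\alpha,\delta}(\cD_\eps)\ge V^\star-\eps$ for all small $\eps$.
\end{proposition}
\begin{proof}
Take $\phi$ from Lemma~\ref{lem:profile}.

\emph{Step 1: confinement.} Consider a dataset containing $\cF_{\eps,b}$, and a
relaxed trajectory of cost at most $V^\star$. Put
\[
\bar u=\int u\,d\pi_t,\qquad \tilde u=\bar u-\us,\qquad e=\int Eu\,d\pi_t,\qquad
\sigma^2=\int_0^T\!\!\int\|u-\bar u\|^2d\pi_t\,dt .
\]
Strong convexity gives $J(x,\bar u)+c_0\sigma^2\le V^\star$. For $\alpha\le1$ and
$\delta\le\eps$, Lemmas~\ref{lem:shrink}(i) and~\ref{lem:net} give
\begin{equation}\label{eq:Ebound}
\|E\|\le C\big(\eps/b+b\|\tilde x(t)\|^2\big)\qquad\pi_t\text{-a.e.},
\end{equation}
with $C$ independent of $b$.

As $b\to0$ with $\eps\le b^2$, we thus have $\|e\|_\infty\to0$. Along any such
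sequence, a subsequence of $x$ converges uniformly and $\bar u$ converges weakly.
The limit is admissible for~\eqref{eq:ocp} and, by convexity, has cost at most
$V^\star$. It is therefore $(\xs,\us)$. Strong convexity then gives
$J(x,\bar u)\ge V^\star+c_0\|\tilde u\|_2^2-o(1)$, so $\|\tilde u\|_2\to0$. Hence
Lemma~\ref{lem:expand}(ii) applies for all small $b$. With~\eqref{eq:expand}
and~\eqref{eq:Ebound}, it yields
\[
\|\tilde u\|_2^2+\sigma^2\le C\|e\|_1,\qquad
\|e\|_1\le C\big(\eps/b+b\|\tilde u\|_2^2+b\|e\|_1^2\big).
\]
Fix $b$ small enough that the last two terms can be absorbed, and that
$\iint\omega\phi^{-n}+Cb<C'$ with $C$ from Lemma~\ref{lem:net}. We obtain $R$,
independent of $\eps$ and of the rest of the dataset, such that
\begin{equation}\label{eq:confine}
\|\tilde x\|_\infty+\|\tilde u\|_2+\sigma\le R\sqrt\eps,\qquad
\|E\|\le R\eps\quad\pi_t\text{-a.e.}
\end{equation}

\emph{Step 2: construction.} Let $\eta>0$ and $(t,y)\in[0,T]\times\{\|y\|\le R\}$.
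By the definition of $q$ and a dilation, there is a pattern $Z$ with
\begin{equation}\label{eq:dens}
\dens Z<\big(q(t)/\phi(t,y)\big)^n+\eta
\end{equation}
and $\langle\psi_t(\cdot;Z)\rangle<\phi(t,y)$. By Lemma~\ref{lem:shrink}(ii), a small
rotation of the locations preserves both inequalities. Choose it so that
$\dot x^\star(t)$ has rationally independent coordinates in a basis of the lattice.
By Weyl's theorem, averages of $\psi_t$ along long segments in that direction
converge uniformly to the mean. Hence, for some $L$,
\begin{equation}\label{eq:line}
\frac1L\int_0^L\psi_t(z+s\dot x^\star(t);Z)\,ds<\phi(t,y)\qquad\forall z\in\R^n .
\end{equation}
By Lemma~\ref{lem:q}, \eqref{eq:dens} and~\eqref{eq:line} persist near $(t,y)$ with
the same $Z$ and $L$.

By compactness, we can cover $[0,T]\times\{\|y\|\le R\}$ with finitely many boxes
$\Omega_k$, open in $[0,T]\times\R^{n-1}$, on each of which one pair $(Z_k,L_k)$
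works. We take them to be slight enlargements of the cells of a fine grid, so that
their overlaps are as small as we wish. Let $\cD_\eps$ consist of $\cF_{\eps,b}$
and, for each $k$, the pairs of the dilated pattern $\eps Z_k$ located in
$X_\eps(\Omega_k)$. By~\eqref{eq:tube},
\[
\limsup\eps^{\frac{n+1}2}|\cD_\eps|\le
Cb+\sum_k\dens Z_k\int_{\Omega_k}\|\dot x^\star(t)\|\,dt\,dy .
\]
By~\eqref{eq:dens}, this is less than $C'$ when $\eta$ and the overlaps are small.

\emph{Step 3: averaging.} Suppose that the claim fails along a sequence $\eps\to0$.
Lemma~\ref{lem:dual} gives relaxed trajectories of cost below $V^\star-\eps$.
By~\eqref{eq:confine}, \eqref{eq:tube} and Lemma~\ref{lem:expand}, we may assume that
$\tilde u/\sqrt\eps\to v$ weakly and $Y_\eps(x(t))\to(t,y_v(t))$ uniformly, with
$\|y_v\|_\infty\le R$. The mean $\bar E=\int E\,d\pi_t$ belongs to the convex set
$\cE^{\alpha,\delta}_{\cD_\eps}(x(t))$, and $\|e-\bar E\us\|_1=O(\eps^{3/2})$
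by~\eqref{eq:confine}.

Let $I\subset(0,T)$ be a closed interval on which $(t,y_v(t))$ stays in one
$\Omega_k$. For $t\in I$, all pairs of $\eps Z_k$ within $O(\eps)$ of $x(t)$ belong
to $\cD_\eps$. They satisfy
$G(x_i)-G(x(t))=DG(\xs(t))[x_i-x(t)]+o(\|x_i-x(t)\|)$. Both parts of
Lemma~\ref{lem:shrink} then give, uniformly on $I$,
\[
-p(t)^\top\bar E(t)\us(t)\le\eps\,\psi_t(x(t)/\eps;Z_k)+o(\eps).
\]
Cut $I$ into pieces $[t',t'+L_k\eps]$. Since $\|\dot x-\dot x^\star\|_1\to0$, Markov's
inequality shows that, on all but a vanishing fraction of the pieces,
\[
x(t'+\eps s)/\eps=x(t')/\eps+s\dot x^\star(t')+o(1)\qquad\text{for }0\le s\le L_k .
\]
The function $\psi$ is bounded and uniformly continuous, so~\eqref{eq:line} gives
\[
\limsup\int_I\psi_t(x(t)/\eps;Z_k)\,dt\le\int_I\phi(t,y_v(t))\,dt .
\]
Finitely many such intervals partition $[0,T]$, up to arbitrarily short intervals at
the two ends, on which we use $\|\bar E\|\le R\eps$. From~\eqref{eq:expand} and
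Lemma~\ref{lem:expand}(i) we conclude that
\[
\liminf\frac{J(x,\bar u)-V^\star}\eps\ge Q(v)-\int_0^T\phi(t,y_v(t))\,dt>-1 .
\]
Since $J(x,\bar u)$ is at most the relaxed cost, this is a contradiction.
\end{proof}

\subsection{A necessary condition on every dataset}

For a positive semidefinite matrix function $S$, define the Student density
\[
\rho_S(t,y)\triangleq\frac{2n}{(n+1)\beta_n\sqrt{\det S(t)}}
\big(1+y^\top S(t)^{-1}y\big)^{-(n+1)},
\]
with $\rho_S=0$ where $S(t)$ is singular. This choice is guided by the fact that
Student laws maximize R\'enyi entropy at given covariance~\cite{CHV}.

\begin{proposition}\label{prop:lower}
Under Assumptions~\ref{as:model}--\ref{as:second}, consider a sequence $\eps\to0$ and
datasets with $w_\infty^\star(\cD_\eps)\ge V^\star-\eps$ and
$|\cD_\eps|=O(\eps^{-(n+1)/2})$. Suppose that $\lambda_\eps(\cD_\eps)$ converges vaguely,
and let $\lambda$ be the density of the absolutely continuous part of the limit.
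Then, for every $S\in\cS$,
\begin{equation}\label{eq:nec}
\iint\rho_S\,(\omega/\lambda)^{1/n}\le\frac{2n}{n+1},
\end{equation}
where the integrand is zero wherever $\rho_S\,\omega=0$.
\end{proposition}
\begin{proof}
Fix $b$ and $R$, on which the constants may depend. Let
$\cD'_\eps=\cD_\eps\cup\cF_{\eps,b}$, whose gap is still at most $\eps$. On
$\Omega=(0,T)\times\{\|y\|<R\}$, set
\[
\phi_\eps(t,y)\triangleq\eps^{-1}\max\big\{-p(t)^\top E\us(t)\ \big|\
E\in\cE_{\cD'_\eps}(X_\eps(t,y))\big\}.
\]
These matrices have norm $O(\eps)$ by Lemmas~\ref{lem:shrink} and~\ref{lem:net}, so
$0\le\phi_\eps\le C$. Along a subsequence, $\phi_\eps\to\phi$ weakly-$*$ in
$L^\infty(\Omega)$, and $\lambda_\eps(\cD'_\eps)$ converges vaguely to a measure $\nu$.
The absolutely continuous part of $\nu$ has density $\lambda+\lambda_b$, where
$\lambda_b\ge0$ has mass at most $Cb$, with $C$ from Lemma~\ref{lem:net}.

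\emph{Step 1: sparse data leave a large gain.} We claim that
\begin{equation}\label{eq:zador}
\phi^n(\lambda+\lambda_b)\ge\omega\qquad\text{a.e. on }\Omega .
\end{equation}
Let $W\subset\Omega$ be a closed cube of side $r$ centered at $(t_0,y_0)$. At
$x=X_\eps(t,y)$ with $(t,y)\in W$, only the samples within $O(\eps)$ matter. For those,
\[
G(x_i)-G(x)=DG(\xs(t_0))[x_i-x]+O(r+\sqrt\eps)\|x_i-x\| .
\]
Lemma~\ref{lem:shrink} gives
$\phi_\eps(t,y)\ge\eps^{-1}\psi_{t_0}(x;\cD_\eps')-O(r+\sqrt\eps)$, where $\psi$ is
defined for datasets by the same formula as for patterns.

Fill $X_\eps(W)$, up to a vanishing fraction of its volume, with disjoint cubes of side
$\eps^{3/4}$. The $N_j$ samples in cube $j$, repeated periodically, form a pattern whose
full sites are an $O(\eps)$-net. By Lemma~\ref{lem:shrink}(i), its function $\psi_{t_0}$
is $O(\eps)$, and agrees with $\psi_{t_0}(\cdot;\cD'_\eps)$ on the cube outside a boundary
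layer of width $O(\eps)$. The mean of $\psi_{t_0}(\cdot;\cD'_\eps)$ on the cube is
therefore at least $q(t_0)\eps^{3/4}N_j^{-1/n}-o(\eps)$. Jensen's inequality over the
cubes, together with~\eqref{eq:tube}, gives in the limit
\[
\Big(\frac1{|W|}\int_W\phi+O(r)\Big)^n\,\frac{\nu(W)}{|W|}\ge(1-O(r))\,\omega(t_0).
\]
Lebesgue's differentiation theorem yields~\eqref{eq:zador}.

\emph{Step 2: the gain can be collected.} Using the uncertainty displaces the state by
$O(\eps)$, which is also the spacing of the samples. To control this effect, we work on
short time windows.

Fix $\eta\in(0,1)$. At points $x\in X_\eps(\Omega)$ at distance at least $\eta\eps$ from
all samples, let $E_\eps(x)$ be $1-\eta$ times a Borel selection of maximizers in the
definition of $\phi_\eps$. Elsewhere let $E_\eps(x)=0$. By Lemma~\ref{lem:shrink}(ii),
\begin{equation}\label{eq:robust}
E_\eps(x)\in\cE_{\cD'_\eps}(x')\qquad\text{whenever }\ 2K\|x'-x\|\le(K-K_0)\eta^2\eps .
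\end{equation}
Let $\phi^\eta_\eps(t,y)=-\eps^{-1}p(t)^\top E_\eps(X_\eps(t,y))\us(t)$ on $\Omega$, and
zero elsewhere. The excluded balls have total measure $O(\eta^n)$ in the coordinates
$(t,y)$. Along a further subsequence, $\phi_\eps^\eta$ thus has a weak-$*$ limit
$\phi^\eta\ge0$ with $\|\phi^\eta-\phi\|_{L^1(\Omega)}\le C\eta$.

Split $[0,T]$ into windows $[t_j,t_{j+1}]$ of length $\tau$. For a bounded $v$, let
$u=\us+\sqrt\eps v$. Starting from $x(0)=x_0$, solve successively on each window
\[
\dot{\hat x}=f(\hat x)+G(\hat x)u,\quad\hat x(t_j)=x(t_j),\qquad\qquad
\dot x=f(x)+\big(G(x)+E_\eps(\hat x)\big)u .
\]
For small $\eps$, both curves stay within $O(\sqrt\eps)$ of $\xs$, and $(x,u)$ meets the
state, input and terminal constraints. Moreover, $\|x-\hat x\|_\infty\le C\tau\eps$ with $C$
independent of $v$. Choose $\tau$ so that~\eqref{eq:robust} gives
$E_\eps(\hat x)\in\cE_{\cD'_\eps}(x)$. Then $J(x,u)\ge V^\star-\eps$ by
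Lemma~\ref{lem:dual}. The time coordinate of $Y_\eps(\hat x(t))$ is $t+o(1)$,
so~\eqref{eq:expand} and Lemma~\ref{lem:expand}(i) give
\begin{equation}\label{eq:collect}
\limsup_{\eps\to0}\int_0^T\phi_\eps^\eta\big(Y_\eps(\hat x(t))\big)\,dt\le1+Q(v).
\end{equation}

\emph{Step 3: random controls.} Take $v_1,\dots,v_d$, continuous on each window, with
$\sum_lQ(v_l)\le n-1$. We require that, for each window $j$, the list contain positive
multiples of the $n$ columns of
\[
\mathbf 1_{[t_j,t_{j+1}]}(t)\,G(\xs(t))^\top\Phi(t_j,t)^\top .
\]
Put $S'=\sum_ly_{v_l}y_{v_l}^\top$. Every $S\in\cS$ is a uniform limit of such $S'$, because
continuous controls are dense in $L^2$ and the multiples may be arbitrarily small.

Let $v=\sum_l\vartheta_lv_l$, where $\vartheta\in\R^d$ has density proportional to
$(1+\|\vartheta\|^2)^{-(d+n+3)/2}$. This law is rotation invariant and has covariance
$I/(n+1)$. Its $(n-1)$-dimensional marginals have density proportional to
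$(1+\|\cdot\|^2)^{-(n+1)}$. Consequently, $\E[Q(v)]\le\frac{n-1}{n+1}$, and $y_v(t)$ has
density $\rho_{S'}(t,\cdot)$ whenever $S'(t)$ is invertible.

Fix $j$, let $\vartheta'\in\R^n$ be the coefficients of the columns attached to window $j$,
and condition on the other coefficients. For $t\in(t_j,t_{j+1})$, the derivative of
$\xi_v(t)$ in $\vartheta'$ is the controllability Gramian on $[t_j,t]$, up to invertible
factors. Hence $S'(t)$ is invertible and $(t,\vartheta')\mapsto(t,y_v(t))$ is a submersion.

The point $x(t_j)=\xs(t_j)+\sqrt\eps\,\xi_v(t_j)+o(\sqrt\eps)$ does not depend on
$\vartheta'$, and on window $j$ the curve $\hat x$ follows the true $C^2$ dynamics. The
differential equation and its variational equation show that
$(\hat x-\xs)/\sqrt\eps\to\xi_v$ in $C^1$, locally in $(t,\vartheta')$.
By~\eqref{eq:tube}, $Y_\eps(\hat x(t))\to(t,y_v(t))$ in the same sense. Apply
Lemma~\ref{lem:tv}, integrate over the other coefficients by dominated convergence, and sum
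over $j$. Since $0\le\phi_\eps^\eta\le C$, this gives
\[
\E\Big[\int_0^T\phi_\eps^\eta\big(Y_\eps(\hat x(t))\big)dt\Big]
=\iint\phi_\eps^\eta\rho_{S'}+o(1)\longrightarrow\iint\phi^\eta\rho_{S'} .
\]
Here the time integral is set to zero for those $\vartheta$ for which $\eps$ is too large
for Step~2. Such $\vartheta$ leave every compact set as $\eps\to0$. The reverse Fatou lemma
and~\eqref{eq:collect} now give
$\iint\phi^\eta\rho_{S'}\le1+\frac{n-1}{n+1}=\frac{2n}{n+1}$.

Let $S'\to S$ and then $\eta\to0$, using Fatou's lemma each time. With~\eqref{eq:zador}, we get
\[
\int_\Omega\rho_S\Big(\frac{\omega}{\lambda+\lambda_b}\Big)^{1/n}\le\frac{2n}{n+1}.
\]
Finally, let $b\to0$ along a sequence for which $\lambda_b\to0$ a.e., and let $R\to\infty$.
Fatou's lemma gives~\eqref{eq:nec}.
\end{proof}

\subsection{Size and limit shape}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and let Assumptions~\ref{as:model}--\ref{as:second} hold.
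\begin{enumerate}[i.]
\item $\displaystyle\lim_{\eps\to0}\eps^{(n+1)/2}N(\eps)=C_\star$.
\item $C_\star>0$ if and only if $p(t)\neq0$ and $\us(t)\ne0$ for some $t$.
\item Suppose that $C_\star>0$, and let $S$ be a maximizer in Definition~\ref{def:const}. If
$w^\star_\infty(\cD_\eps)\ge V^\star-\eps$ and $\eps^{(n+1)/2}|\cD_\eps|\to C_\star$, then
$\lambda_\eps(\cD_\eps)$ converges weakly to the measure on $[0,T]\times\R^{n-1}$ with density
\[
\lambda^\star(t,y)=\Lambda^n\,
\frac{\big(\omega(t)\sqrt{\det S(t)}\big)^{\frac1{n+1}}}{\sqrt{\det S(t)}}\,
\big(1+y^\top S(t)^{-1}y\big)^{-n},
\]
taken to be zero where $S(t)$ is singular.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:upper} with $\alpha=\delta=0$ gives
$\limsup\eps^{(n+1)/2}N(\eps)\le C_\star$.

Now take any sequence of datasets with gap at most $\eps$ and size $O(\eps^{-(n+1)/2})$. Along
a subsequence, Proposition~\ref{prop:lower} applies. For a maximizer $S$, direct integration,
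H\"older's inequality and~\eqref{eq:nec} give
\begin{align*}
\Big(\frac{2n}{n+1}\Big)^{\frac n{n+1}}C_\star^{\frac1{n+1}}
=\iint(\omega\rho_S^n)^{\frac1{n+1}}
&=\iint\big(\rho_S(\omega/\lambda)^{\frac1n}\big)^{\frac n{n+1}}\lambda^{\frac1{n+1}}\\
&\le\Big(\frac{2n}{n+1}\Big)^{\frac n{n+1}}\Big(\iint\lambda\Big)^{\frac1{n+1}}.
\end{align*}
Hence $C_\star\le\iint\lambda\le\liminf\eps^{(n+1)/2}|\cD_\eps|$ along the subsequence. This
proves (i).

By controllability, $\cS$ has an element that is invertible for all $t>0$. So $C_\star>0$ if
and only if $q\not\equiv0$, and (ii) follows from~\eqref{eq:qbounds}.

In case (iii), equality holds in H\"older's inequality. Thus $\lambda$ is proportional to
$(\omega\rho_S^n)^{1/(n+1)}$ and has mass $C_\star$, which means that $\lambda=\lambda^\star$.
This uses all the available mass, so the limit has no other part and no mass escapes. Every
subsequence therefore has a further subsequence converging weakly to $\lambda^\star$.
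\end{proof}

\begin{remark}
The exponent does not depend on $m$, and the system may be underactuated. Where $DG(\xs(t))=0$,
\eqref{eq:qbounds} gives $q(t)=K\zeta_n\|p(t)\|\|\us(t)\|$ exactly. In general, $C_\star$ lies
between $(1-K_0/K)^n$ and $(1+K_0/K)^n$ times the constant computed with this expression for $q$.
\end{remark}

\begin{remark}
The Sum-of-Squares strengthenings of~\cite{KTO} have values at most $w^\star_\infty$. At least
$N(\eps)$ samples are therefore necessary at every degree.
\end{remark}

\section{Attaining the rate, and its limits}\label{sec:ext}

\subsection{Choosing data without the model}

The datasets of Proposition~\ref{prop:upper} depend on $G$. A preliminary batch of negligible
size removes this dependence. Suppose that $\cX$ is a box. Given a budget $N$, set
$\alpha=1/\ln N$ and $\delta=N^{-2/(n+1)}/\ln N$, and proceed as follows.
\begin{itemize}
\item Place full sites on the finest uniform grid of $\cX$ that uses at most $N/\ln N$ samples.
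They determine $G$ at the nodes. Let $\hat G$ be its multilinear interpolant.
\item For a candidate $\cD$, let $\hat w(\cD)$ be the value $w^{\alpha,\delta}(\cD)$ computed
with $\hat G$ in place of $G$. This requires no new measurement. Among candidates with
$|\cD|\le N-N/\ln N$, select one for which $\hat w$ is within $\delta$ of its supremum, and
measure it.
\end{itemize}

\begin{theorem}\label{thm:batch}
Let $n\ge2$, let Assumptions~\ref{as:model}--\ref{as:second} hold, and let $\cX$ be a box. The
resulting dataset $\cD^N$ has at most $N$ samples, and
\[
\lim_{N\to\infty}N^{\frac2{n+1}}\big(V^\star-w_\infty^\star(\cD^N)\big)=C_\star^{\frac2{n+1}} .
\]
\end{theorem}
\begin{proof}
The mesh size is $s=O((\ln N/N)^{1/n})$. Since $G\in C^2$, the error $\hat G-G$ is $O(s^2)$ and
has Lipschitz constant $O(s)$. For large $N$ these two quantities are at most $\delta$ and
$\alpha$. Write $\hat\cE$ for the sets built from $\hat G$. For every $\cD$, the triangle
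inequality gives
\[
G+\cE_\cD\ \subset\ \hat G+\hat\cE_\cD^{\alpha,\delta}\ \subset\ G+\cE_\cD^{2\alpha,2\delta},
\qquad\text{so that}\qquad
w_\infty^\star(\cD)\ge\hat w(\cD)\ge w^{2\alpha,2\delta}(\cD).
\]
Let $C'>C_\star$ and $\eps=(C'/N)^{2/(n+1)}$, so that $\delta=o(\eps)$. For large $N$, the dataset
$\cD_\eps$ of Proposition~\ref{prop:upper} is a candidate. Hence
$w_\infty^\star(\cD^N)\ge\hat w(\cD_\eps)-\delta\ge V^\star-\eps-\delta$. Letting $C'\to C_\star$
bounds the upper limit. Theorem~\ref{thm:main}(i) bounds the lower limit.
\end{proof}

The smoothness of $G$ serves only to place the samples well. The validity of the final bound
rests on $K$ and the measurements alone.

\subsection{Other certificates}

The envelope contains matrix fields that are not Lipschitz~\cite[Remark~2]{KTO}. Excluding them
cannot improve the exponent.

\begin{proposition}\label{prop:any}
Let $n\ge2$, let Assumptions~\ref{as:model}--\ref{as:second} hold, and suppose that $C_\star>0$.
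There is $c>0$ such that, for large $N$, every dataset of at most $N$ samples is reproduced by a
$K$-Lipschitz matrix field $G'$ whose optimal cost is at most $V^\star-cN^{-2/(n+1)}$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}(ii), there are $t_0\in(0,T)$ and a matrix $E_0$ of norm one with
$p(t_0)^\top E_0\us(t_0)<0$. As $\xs$ is injective, there is an open ball $O$ centered at
$\xs(t_0)$ such that $p(t)^\top E_0\us(t)\le-c$ whenever $\xs(t)$ is in the concentric ball of
twice the radius. Set
\[
g(x)=\min\big\{\eps,\ \dist(x,\R^n\setminus O),\ \min_i\|x-x_i\|\big\},\qquad
G'=G+(K-K_0)\,g\,E_0 .
\]
This field is $K$-Lipschitz and reproduces the data.

Let $u=\us+\eta\sqrt\eps\,G(\xs(t))^\top\Phi(0,t)^\top\vartheta$, with $\vartheta$ uniform in the
unit ball of $\R^n$. Let $x$ and $x'$ be the corresponding trajectories for $G$ and $G'$. They are
admissible for small $\eps$. Gr\"onwall's lemma gives $\|x'-x\|_\infty\le C\int_0^Tg(x')$, hence
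$\int_0^Tg(x)\le C\int_0^Tg(x')$. By~\eqref{eq:expand} and Lemma~\ref{lem:expand}(ii),
\[
J(x',u)\le V^\star+C_1(\eta^2\eps+\eps^2)-c_1\int_0^Tg(x(t))\,dt ,
\]
with $c_1,C_1$ independent of $\eta$ and of the dataset.

Take a closed interval $I\subset(0,T)$ around $t_0$ with $\xs(I)\subset O$, and fix $\eta>0$ with
$C_1\eta^2\le c_1|I|/4$. Let $t$ be uniform in $I$. As in Step~3 of Proposition~\ref{prop:lower},
the law of $Y_\eps(x(t))$ converges in total variation to an absolutely continuous law. These laws
do not depend on the dataset and are supported in a fixed bounded region. In that region, the
images of the $\eps$-balls around the samples have measure at most $CN\eps^{(n+1)/2}$,
by~\eqref{eq:tube}. Set $\eps=(c_2/N)^{2/(n+1)}$ with $c_2$ small. For large $N$, we then have
$g(x(t))=\eps$ with probability at least $1/2$. Some $\vartheta$ therefore gives
$\int_0^Tg(x)\ge\eps|I|/2$, and so $J(x',u)\le V^\star-c_1|I|\eps/8$ for large $N$.
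\end{proof}

\section{Analytical application}\label{sec:app}

Take $n=m=2$, $T=1$, $x_0=0$, $\cX=\cX_T=\cU=[-2,2]^2$, and
\[
f=0,\qquad G\equiv I,\qquad\ell=\tfrac12\|u\|^2,\qquad h(x)=-x_{(1)},
\]
where $x_{(1)},x_{(2)}$ are the coordinates of $x$. Then $\us=-p=(1,0)$, $\xs(t)=(t,0)$,
$V^\star=-\frac12$ and $Q(v)=\frac12\|v\|_2^2$. All assumptions hold for any $K>0$.

\subsection{Sampling on the optimal trajectory}

Let $K=1$ and suppose that all samples lie on the optimal segment, with arbitrary inputs. The
matrix $E=\mathrm{diag}(x_{(2)},0)$ then belongs to $\cE_\cD(x)$. With this matrix, the control
$u=(1,1-t)$ reaches $x_{(1)}(1)=\frac43$ and has total cost $-\frac23$. The gap is thus at least
$\frac16$, whatever the number of samples.

\subsection{The optimal dataset}

By~\eqref{eq:qbounds}, $\omega=(K\zeta_2)^2$. If $S$ is a convex combination of functions $y_v^2$
with $Q(v)\le1$, the Cauchy--Schwarz inequality shows that $r=\sqrt S$ satisfies $r(0)=0$ and
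$\|\dot r\|_2^2\le2$. Conversely, every such $r$ has $r^2\in\cS$. Hence
\[
\Lambda=\omega^{1/3}\max\Big\{\int_0^1r^{1/3}dt\ \Big|\ r\ge0,\ r(0)=0,\ \|\dot r\|_2^2\le2\Big\}.
\]
Let $r$ be the increasing solution of
\[
\dot r^2=14\big(1-(r/r_1)^{1/3}\big),\qquad r(0)=0,\qquad r_1=\tfrac{5\sqrt{14}}{16}.
\]
Since $\int_0^1(1-z^{1/3})^{-1/2}dz=\frac{16}5$, it reaches $r_1$ at $t=1$, where $\dot r=0$. A
second Beta integral gives $\int_0^1(r/r_1)^{1/3}dt=\frac67$, so $\|\dot r\|_2^2=2$. Moreover,
$-\ddot r$ is a positive multiple of $r^{-2/3}$. For any competitor $\tilde r$, concavity,
integration by parts and the Cauchy--Schwarz inequality give
\[
\int_0^1(\tilde r^{1/3}-r^{1/3})\,dt\le c\int_0^1\dot r\,(\dot{\tilde r}-\dot r)\,dt\le0 .
\]
So $r$ is optimal. With $\beta_2=\pi/2$, Theorem~\ref{thm:main} gives
\[
N(\eps)\sim\frac{135\pi\sqrt{14}}{1372}\,\zeta_2^2K^2\,\eps^{-3/2}\approx0.1646\,K^2\eps^{-3/2}.
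\]
In the coordinates $(t,y)=(x_{(1)},x_{(2)}/\sqrt\eps)$, the limit density of the samples is
proportional to $r(t)^{-2/3}(1+y^2/r(t)^2)^{-2}$. The tube is narrow and dense near the fixed
initial state, and widens toward the free endpoint.

\section{Conclusion}

For regular problems with noise-free data, we determined the asymptotic size of the smallest
dataset for the best-case bound of~\cite{KTO} and, when $C_\star>0$, its limit shape. The samples
are spaced at scale $\eps$ in a tube of width $\sqrt\eps$, and their limit density decays
polynomially across it. The constant combines a local quantization problem with the second
variation of the cost. On a box, it is attained with two batches of experiments.

Several limitations remain. The coefficient $q$ is defined variationally, and we evaluate it in
closed form only in the plane, where $DG$ vanishes. The second batch is selected by a nonconvex
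search, for which we give no efficient algorithm. Active constraints, including input saturation,
as well as measurement noise and the relaxation degree needed to realize the bound, are not
covered. It is also open whether the optimal constant changes when the envelope is replaced by
the set of $K$-Lipschitz models consistent with the data.

\end{document}
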